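# An Ω(nL) Iteration Bound for Plane-Search Methods from the Kamath–Karmarkar Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamath and Karmarkar compute a lower bound for a quadratic form $x^TQx$ on $\{-1,1\}^n$ in $O(nL)$ interior point iterations. Here $L=\ln((2n\lambda_{max}+n)/\epsilon)$, where $\lambda_{max}$ is the spectral norm of $Q$ and $\epsilon$ is the precision. We show that, from their starting point, this count is optimal in the worst case among all feasible methods that move in the plane of the affine-scaling and centering directions. For each even $n\ge 50$ we give integer matrices, with zero diagonal and arbitrarily large $L$ at $\epsilon=1$, on which $nL/75$ such steps cannot halve the error. The two coefficients of each step may be any real numbers.

We then change the starting point. The version of their algorithm that is given the optimal value can still need $\Omega(n\ln(1/\epsilon))$ iterations, even from the central path. The version that estimates the optimal value needs only $O(\sqrt n\,L)$ iterations once its initial point and initial estimate are replaced.

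**Keywords:** Lower bounds, iteration complexity, quadratic optimization, interior point methods.

## 1 Outline

Section 2 defines the class of methods and relates our results to earlier work. Section 3 constructs a family of problems and finds an inequality that the steps preserve. Section 4 derives the main lower bound. Section 5 examines what a different starting point does for each version of the algorithm. Section 6 concludes.

## 2 Introduction

Let $Q$ be a real symmetric $n\times n$ matrix, let $M(z)=Q-\mathrm{diag}(z)$, and let $e=(1,\dots,1)$. If $M(z)$ is positive semidefinite, then $e^Tz$ is a lower bound for $x^TQx$ on $\{-1,1\}^n$. The best such bound is found by solving

$$v^*=\min\{\mathrm{tr}\,M(z)\ :\ M(z)\succeq0\}. \tag{1}$$

We call $\gamma(z)=\mathrm{tr}\,M(z)-v^*$ the *error* at $z$. A point is *interior* if $M(z)$ is positive definite. Let $\phi(z)=-\ln\det M(z)$, and let $H(z)$ be the Hessian of $\phi$.

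Kamath and Karmarkar [8] start from

$$z^{(0)}=(\lambda_{min}(Q)-1)e \tag{2}$$

and reduce the potential $q\ln(\mathrm{tr}\,M(z)-v)+\phi(z)$, with $q=2n$. Writing $\sigma=q/(\mathrm{tr}\,M(z)-v)$, their step is

$$\Delta z=\frac{H^{-1}(\sigma e-\nabla\phi)}{2\,\omega(z,\sigma)},\qquad \omega(z,\sigma)^2=(\sigma e-\nabla\phi)^TH^{-1}(\sigma e-\nabla\phi). \tag{3}$$

Their first version uses $v=v^*$. Their second starts with $v=0$ and, whenever $\omega<1$, raises $v$ until $\omega=1$ before stepping. It stops when $\mathrm{tr}\,M(z)-v<\epsilon$. (This is the rule of Lemma 5.1 in [8], reading $H^{-1}$ for $H$ in equation (7) there.) Both versions take $O(nL)$ iterations, where

$$L=\ln\frac{2n\lambda_{max}+n}{\epsilon}.$$

Throughout, $L$ denotes this logarithm, which appears in Lemma 4.3 of [8]. It can be much smaller than the total length of the input.

One might try to lower the count by tuning $q$, improving the estimate $v$, or searching along the line. The following definition covers all of these at once. A *plane step* is a move from an interior point $z$ to an interior point $z+\Delta z$ such that

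$$H(z)\,\Delta z=s\,e-t\,\nabla\phi(z)\qquad\text{for some } s,t\in\mathbb R. \tag{4}$$

In linear programming, Gonzaga [6] and den Hertog and Roos [7] observed that many interior point directions lie in this plane. For problem (1), the plane contains the step (3), the affine-scaling step, the Newton step for every barrier parameter, and the dual step of the dual-scaling algorithm [5].

Our main result, Theorem 4.2, is that $\Omega(nL)$ plane steps can be necessary from the point (2). The coefficients $s,t$ may be chosen with full knowledge of the solution. The iterates need not decrease any function or stay near the central path. In particular, the usual choice $q=n+\sqrt n$ does not improve the worst case. The known $O(\sqrt n\,L)$ bounds for semidefinite programming [1] [5] [10] rely on a well-centered start or on steps outside the plane (4).

The closest published lower bounds that we know concern linear programming, and they fix either the algorithm or a neighborhood of the central path. For Karmarkar's algorithm, Anstreicher [3] proved a bound logarithmic in $n$, and Powell [11] proved one of order $n$ at fixed precision. Bertsimas and Luo [14] showed that $\sqrt n\,L$ is tight for several potential reduction algorithms. Todd and Ye [13] obtained $n^{1/3}$ for long-step primal-dual methods. Allamigeon et al. [2] showed that methods confined to a wide neighborhood are not strongly polynomial. For semidefinite programming, Muramatsu [9] showed that affine scaling can stall at a curved boundary. Our example also exploits curvature, and no amount of centering removes its effect.

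## 3 A Family of Problems

### 3.1 Reduction to Three Variables

Let $m\ge48$ be even. Let $u=(1,\dots,1)\in\mathbb R^m$, and let $w\in\{-1,1\}^m$ be orthogonal to $u$. For parameters $b,\Lambda>0$, put $C=(uu^T+\Lambda ww^T)/m$ and

$$A(h,y,x)=\begin{pmatrix}h&b&u^T\\ b&by&0\\ u&0&C+xI\end{pmatrix}.$$

From now on $x$ is a scalar. The eigenvalues $c_1,\dots,c_m$ of $C$ are $1,\Lambda,0,\dots,0$.

Let $Q_0$ be the off-diagonal part of $A$, and consider problem (1) for $Q_0$, with $n=m+2$. We call $z$ *symmetric* if its last $m$ coordinates are equal. For such a point $M(z)=A(h,y,x)$, and $(h,y,x)$ are affine coordinates.

Section 5 also uses the *short family*, in which the second row and column are deleted and $n=m+1$. The lemmas of this section hold for it too, with all terms and equations involving $b$ or $y$ omitted.

**Lemma 3.1 Barrier and Error**

*Let $\delta=h-b/y-m/(1+x)$. A symmetric point is interior if and only if $x,y,\delta>0$. At such a point*

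$$\phi=-\ln\delta-\ln(by)-\sum_{i=1}^m\ln(c_i+x),\qquad \gamma=\delta+\frac{b(y-1)^2}{y}+\frac{mx^2}{1+x}.$$

**Proof:**
Since $Cu=u$, the Schur complement at the first diagonal entry is $\delta$. This gives the first assertion and the formula for $\phi$.

Let $a=(1,-1,-u)$. Its entries are $\pm1$, so $a^TM(z)a-\mathrm{tr}\,M(z)$ does not depend on $z$. The quantity $a^TM(z)a$ is nonnegative on the feasible set, and it vanishes at the positive semidefinite matrix $A(b+m,1,0)$. Therefore

$$\gamma=a^TM(z)a=h+by+mx-2b-m.$$

Substituting for $h$ gives the formula. ∎

### 3.2 Properties of Plane Steps

Define

$$g(x)=1-\frac1{(1+x)^2},\qquad p(x)=\frac1m\sum_{i=1}^m\frac1{c_i+x},\qquad E=g-\delta p,\qquad G=g'-\delta p'.$$

A superscript $+$ marks a value after a step. Let $\ell=\Delta h+b\Delta y/y^2+m\Delta x/(1+x)^2$ be the first-order change in $\delta$.

**Lemma 3.2 Equations of a Step**

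*A plane step from a symmetric point ends at a symmetric point. With $\tau=t\delta$ and $\kappa=s\delta$, it satisfies*

$$\ell=\tau-\kappa\delta, \tag{5}$$

$$G\,\Delta x=\tau p-\kappa g=p\ell-\kappa E, \tag{6}$$

$$\Big(\frac{2b}{y^3}+\frac{\delta}{y^2}\Big)\Delta y=\frac{\ell}{y}-\kappa\Big(b-\frac b{y^2}-\frac\delta y\Big). \tag{7}$$

*Moreover $\delta^+=\delta+\ell-D$, where*

$$D=\frac{m\,\Delta x^2}{(1+x)^2(1+x^+)}+\frac{b\,\Delta y^2}{y^2y^+}. \tag{8}$$

**Proof:**
Consider the permutations of the last $m$ coordinates that send $w$ to $\pm w$. They act transitively on these coordinates and preserve $Q_0$, $z$ and $e$. They therefore fix the unique solution of (4). So $\Delta z$ is symmetric, and we may compute it within the symmetric subspace.

In terms of $(\ell,\Delta x,\Delta y)$, the differentials of $-\phi$ and of the trace are

$$\frac\ell\delta+mp\,\Delta x+\frac{\Delta y}y\qquad\text{and}\qquad \ell+mg\,\Delta x+b(1-y^{-2})\Delta y.$$

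The Hessian form of $\phi$ is

$$\frac{\ell^2}{\delta^2}+m\Big(\frac{g'}\delta-p'\Big)\Delta x^2+\Big(\frac{2b}{y^3\delta}+\frac1{y^2}\Big)\Delta y^2.$$

This form is diagonal, so (4) splits into three equations. The first is (5). The other two give (6) and (7) after the substitution $\tau=\ell+\kappa\delta$. Finally, (8) follows from the identity

$$\frac1{r+\Delta}-\frac1r+\frac{\Delta}{r^2}=\frac{\Delta^2}{r^2(r+\Delta)}. \tag{9}$$

∎

We call a symmetric interior point *trapped* if $x\le1/100$ and $E\ge0$.

The meaning of $E$ is as follows. The ratio $E/\delta$ is the difference between the first and last entries of $\nabla\phi$. To first order, (4) multiplies this difference by $1-t$, whatever $s$ is. (The use of the gradient as a coordinate system goes back to Bayer and Lagarias [4].) The next lemma shows that the higher-order terms also respect the sign of $E$.

For $0<x\le1/100$ we have

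$$\frac1{1.1x}\le p\le\frac1x,\qquad 0<-p'\le\frac px,\qquad 1.97x\le g\le2x,\qquad 0<g'\le2.$$

At a trapped point, both $\delta p$ and $E$ lie in $[0,g]$. Hence

$$\delta\le2.2x^2,\qquad 0\le E/p\le2.2x^2,\qquad 0<G\le4. \tag{10}$$

**Lemma 3.3 Invariance**

*If a plane step from a trapped point has $|\Delta x|\le x/2$ and $|\kappa|\le1/2$, then $E^+\ge0$.*

**Proof:**
Write $g^+=g+g'\Delta x+r_g$ and $p^+=p+p'\Delta x+r_p$. Then

$$E^+=g^+-(\delta+\ell-D)p^+=E+G\Delta x-\ell p^++r_g-\delta r_p+Dp^+.$$

By (6), $\ell=(G\Delta x+\kappa E)/p$. Thus

$$E^+=\Big(1-\kappa\frac{p^+}p\Big)E+G\Delta x\Big(1-\frac{p^+}p\Big)+\big(r_g-\delta r_p+Dp^+\big).$$

The first term is nonnegative because $x^+\ge x/2$ implies $p^+\le2p$. The second is nonnegative because $p$ is decreasing.

For the third term, $g''\ge-6$ on the positive axis gives $r_g\ge-3\Delta x^2$. Identity (9) gives $r_p\le p^+\Delta x^2/x^2$, so $\delta r_p\le2.2p^+\Delta x^2$. Also $D\ge6\Delta x^2$ by (8), and $p^+\ge1$. The third term is therefore at least $(3.8p^+-3)\Delta x^2\ge0$. ∎

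### 3.3 Description of the Instances

Let $R\ge200$ be an integer, and put $\xi=1/R$ and $N=15mR(R+1)$. Choose

$$d=\frac{16m}{15(1+\xi)},\qquad b=\frac d4,\qquad \Lambda=m(d-\xi)-1.$$

Then $b\ge m/4$ and $\Lambda>0$. For the short family, take $d=m/(1+\xi)$ and the same formula for $\Lambda$. In both cases the instance is $Q=NQ_0$.

The nonzero entries of $Q_0$ are $b$, $1$, $d-\xi$ and $2/m-d+\xi$. So $Q$ is an integer matrix with zero diagonal, and its entries are at most $Nd\le16m^2R^2$ in absolute value.

Dividing $Q$ and $z$ by $N$ maps plane steps to plane steps and divides the error by $N$. We describe the iterates in these scaled coordinates.

**Lemma 3.4 The Starting Point**

*The point (2) is trapped. It has $y=4+1/(bN)$ and $\delta+x^2\le4/R^2$.*

**Proof:**
All diagonal entries of $A(d,4,\xi)$ equal $d$, and its value of $\delta$ is zero. So $Q_0+dI$ is positive semidefinite and singular, which gives $\lambda_{min}(Q)=-Nd$. The scaled matrix at the point (2) is therefore $A(d,4,\xi)+I/N$. It has the stated value of $y$, and $x=\xi+1/N\le1.01/R$.

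Since $\delta$ is concave in $(h,y,x)$, it is bounded by its first-order change:

$$0<\delta\le\frac{1+1/16+m}{N}\le\frac1{10R^2}.$$

This gives the bound on $\delta+x^2$. It also gives $\delta p\le\delta/x\le x/10\le g$, so $E\ge0$. ∎

## 4 Complexity Analysis

Almost all of the initial error comes from $y$, which must travel from about 4 to 1. We show that one step changes $y$ by $O(x)$, and that $x$ can grow only slowly.

### 4.1 Progress in One Iteration

**Lemma 4.1 Growth in One Step**

*Let $b\ge m/4$. Every plane step from a trapped point with $3\le y\le5$ satisfies*

$$E^+\ge0,\qquad |\Delta y|\le10x,\qquad \delta^++(x^+)^2\le\Big(1+\frac{18}m\Big)(\delta+x^2).$$

**Proof:**
Let $\rho=\max(|\Delta x|,|\Delta y|/20)$. In (7), the coefficient of $\Delta y$ is at most $0.08b$, and the coefficient of $-\kappa$ is at least $0.8b$. Therefore

$$|\kappa|\le|\ell|+2\rho. \tag{11}$$

By (6) and (10), $|\ell|\le4.4x\rho+2.2x^2|\kappa|$. Together with (11) and $x\le1/100$, this gives

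$$|\ell|\le5x\rho. \tag{12}$$

Next we bound $D$ from below. If $\rho=|\Delta x|$, the first term of (8) is at least $m\rho^2/(1.01^2(1.01+\rho))$. If $\rho=|\Delta y|/20$, the second is at least $100m\rho^2/(25(5+20\rho))$. In either case

$$D\ge\frac{0.8m\rho^2}{1+4\rho}. \tag{13}$$

The new point is interior, so $D<\delta+\ell\le2.2x^2+5x\rho$. If $\rho\ge x/2$, the right side is at most $9.4x\rho$, whereas (13) gives $D\ge0.39mx\rho\ge18x\rho$. Hence $\rho<x/2$.

It follows that $|\Delta x|\le x/2$ and $|\Delta y|\le10x$. By (11) and (12), $|\kappa|\le2.5x^2+x<1/2$. Lemma 3.3 now gives $E^+\ge0$.

Finally, (13) gives $D\ge0.78m\rho^2$. So the increase in $\delta+x^2$ is

$$\ell-D+2x\Delta x+\Delta x^2\le7x\rho-0.75m\rho^2\le\frac{49x^2}{3m}\le\frac{18}m(\delta+x^2).$$

∎

### 4.2 The Number of Iterations

**Theorem 4.2**

*Let $n\ge50$ be even, let $R\ge64n^2$ be an integer, and let $Q$ be the matrix of Section 3.3 with $m=n-2$. For $\epsilon=1$ we have $2\ln R\le L\le4\ln R$. Every sequence of plane steps from the point (2) satisfies*

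$$\gamma(z^{(k)})>\tfrac12\gamma(z^{(0)})>1\qquad\text{for all }k\le nL/75.$$

**Proof:**
We have $16m^2R^2=Nd\le\lambda_{max}\le16nm^2R^2$. Thus

$$R^2\le2n\lambda_{max}+n\le33n^4R^2\le R^4,$$

which gives the bounds on $L$. Since $m\ge0.96n$, we get $nL/75\le(m/18)\ln R$.

We claim that, for $k\le(m/18)\ln R$, iterate $k$ is trapped, has $3\le y_k\le5$, and satisfies

$$\sqrt{\delta_k+x_k^2}\le\frac2R\,e^{9k/m}. \tag{14}$$

Lemma 3.4 gives the claim for $k=0$. Suppose it holds for all earlier iterates. Lemma 4.1 then gives (14) and $E_k\ge0$. By (14),

$$x_k\le\frac2{\sqrt R}\le\frac1{4n}<\frac1{100},$$

so iterate $k$ is trapped. Also

$$|y_k-y_0|\le\sum_{j<k}10x_j\le\frac{10m}9\cdot\frac2R\,e^{9k/m}\le\frac{10m}{36n}<0.3.$$

This proves the claim.

By Lemmas 3.1 and 3.4, the scaled initial error lies between $2.25b$ and $2.3b$. Since $y_k\ge3$, the scaled error at iterate $k$ is at least $4b/3$, which exceeds half of $2.3b$. Multiplying by $N$ and using $Nb=4m^2R^2$ completes the proof. ∎

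The algorithm of [8] uses plane steps and finishes in $O(nL)$ iterations. So on these instances it is within a constant factor of the best possible sequence of plane steps from its starting point.

## 5 Changing the Starting Point

The two versions of the algorithm respond differently to a better start. A *central point* is the minimizer of $\sigma\,\mathrm{tr}\,M(z)+\phi(z)$ for some $\sigma>0$.

### 5.1 Known Optimal Value

**Theorem 5.1**

*Let $n\ge251$ be odd. Let $Q$ be the instance of the short family with $m=n-1$ and $R=200$, whose entries are integers of size $O(n^2)$. Start from the point (2), or from any central point with $x\le1/100$. Take plane steps with $t\ge0$ and $s=tq/\gamma(z)$, where $t$ and $q\ge n$ may be chosen anew at each step. Then, for all $k$,*

$$\gamma(z^{(k)})\ge\tfrac25\,e^{-26k/n}\,\gamma(z^{(0)}).$$

**Proof:**
A central point is symmetric by uniqueness. It satisfies $\sigma\delta=1$ and $\sigma g=p$, so it has $E=0$. Hence each of the stated starting points is trapped.

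Consider a step from a trapped point, and put $\sigma=q/\gamma$. By (10),

$$0.99mx^2\le\gamma\le(m+2.2)x^2\le1.01mx^2. \tag{15}$$

Thus $\sigma g\ge1.9/x\ge1.9p$. Since $\kappa=\sigma\tau$, equation (6) shows that $\rho=-\Delta x$ is nonnegative and that $\tau=G\rho/(\sigma g-p)$. We have $\sigma g-p\ge0.9/x$ and $\sigma g-p\ge\frac9{19}\sigma g$. Therefore

$$\ell\le\tau\le4.5x\rho,\qquad 0\le\kappa\le4.5\rho/x.$$

By (8) and $\delta^+>0$,

$$0.97m\rho^2\le D<2.2x^2+4.5x\rho.$$

As $m\ge250$, this forces $\rho<x/9$, and so $\kappa\le1/2$. By Lemma 3.3 the new point is trapped.

Now let $V=x^2-\delta/4$. By (10), $0.45x^2\le V\le x^2$. Moreover

$$V^+\ge V-3.125x\rho+0.24m\rho^2\ge V-\frac{10.2x^2}m\ge\Big(1-\frac{23}m\Big)V.$$

For $m\ge250$ we have $1-23/m\ge e^{-23/(m-23)}\ge e^{-26/n}$. Iterating and applying (15) gives the result. ∎

So the first version takes $\Theta(n\ln(1/\epsilon))$ iterations on one fixed matrix as $\epsilon\to0$. No line search and no choice of $q\ge n$ makes it faster by more than a constant factor.

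### 5.2 Estimated Optimal Value

Now let $Q\ne0$ be any symmetric matrix with $n\ge9$. We keep the second version, with $q=2n$ and the step (3), and replace only its initialization:

$$z^{(0)}=-3\sqrt n\,\lambda_{max}\,e,\qquad v^{(0)}=-\mathrm{tr}\,M(z^{(0)}). \tag{16}$$

The algorithm then follows the central path. Shaw and Goldfarb [12] found a similar effect for a projective method in linear programming.

We use the standard description of the Newton step, with the Frobenius norm and inner product. Write $M=M(z)$. Let $P$ be the orthogonal projection of $I-\sigma M$ onto the matrices $M^{-1/2}YM^{-1/2}$ with $Y$ diagonal. The orthogonal complement of this space consists of the matrices $M^{1/2}YM^{1/2}$ with $Y$ symmetric and of zero diagonal. Hence

$$\omega(z,\sigma)=\|P\|=\min\{\|I-\sigma M^{1/2}XM^{1/2}\|\ :\ X=X^T,\ X_{ii}=1\}. \tag{17}$$

The minimizer $X$ satisfies $\sigma M^{1/2}XM^{1/2}=I-P$. As a function of $\sigma$, $\omega^2$ is a strictly convex quadratic.

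If $\omega\le1$, then $X\succeq0$, and so

$$\gamma(z)\le\langle X,M\rangle=\frac{n-\mathrm{tr}\,P}{\sigma}\le\frac{2n}\sigma.$$

Thus every updated estimate satisfies $v\le v^*$.

Let $M_\sigma$ be the matrix at the central point for $\sigma$. Define

$$\psi(z,\sigma)=\sigma\,\mathrm{tr}(M-M_\sigma)-\ln\det M+\ln\det M_\sigma\ \ge0.$$

**Lemma 5.2 Effect of a Step**

*Suppose $\omega(z,\sigma)=1$. After the step (3), with $v$ unchanged, the parameter becomes $\sigma'=\sigma/(1+\eta)$ for some $|\eta|<1$, and*

$$\omega(z^+,\sigma)\le1,\qquad \omega(z^+,\sigma')^2\le1-\frac{\eta^2}{(1+\eta)^2},\qquad \psi(z^+,\sigma)\le\psi(z,\sigma)-\frac14.$$

**Proof:**
Let $\mu_i$ be the eigenvalues of $P$, so that $\sum\mu_i^2=1$. The step gives $M^+=M^{1/2}(I+P/2)M^{1/2}$ and

$$\sigma\,\mathrm{tr}(M^+-M)=\langle I-P,P/2\rangle=(\mathrm{tr}\,P-1)/2.$$

Hence $\eta=(\mathrm{tr}\,P-1)/(4n)$, and $|\eta|<1$. The change in $\psi$ is

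$$-\tfrac12+\sum_i\big(\mu_i/2-\ln(1+\mu_i/2)\big)\le-\tfrac14,$$

because $r-\ln(1+r)\le r^2$ for $|r|\le1/2$.

The eigenvalues of $\sigma XM^+$ are $(1-\mu_i)(1+\mu_i/2)$. Put $S=\frac14\sum\mu_i^2(1+\mu_i)^2$. Using the same $X$ in (17) at the new point gives $\omega(z^+,\sigma)^2\le S\le1$ and

$$(1+\eta)^2\,\omega(z^+,\sigma')^2\le\sum_i\Big(\eta+\frac{\mu_i+\mu_i^2}2\Big)^2=2\eta+5n\eta^2+S.$$

It remains to show that $5n\eta^2+S\le1$.

*Case 1: every $\mu_i\ge-7/9$.* Since $4n\eta=\sum\mu_i(1-\mu_i)$, the Cauchy–Schwarz inequality gives

$$5n\eta^2+S\le\sum_i\mu_i^2\Big(\tfrac5{16}(1-\mu_i)^2+\tfrac14(1+\mu_i)^2\Big).$$

The bracket equals $1+(9\mu_i+7)(\mu_i-1)/16$, which is at most 1.

*Case 2: some $\mu_i<-7/9$.* That eigenvalue contributes at most $1/81$ to $S$, and the others contribute at most $32/81$ in total. Also $5n\eta^2\le\frac5{16}(1+n^{-1/2})^2\le45/81$. The sum is less than 1. ∎

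**Lemma 5.3 Effect of Raising the Parameter**

*If $\omega(z,\sigma)\le1$, then $\partial\psi/\partial\ln\sigma\le3\sqrt n$.*

**Proof:**
The derivative equals $\sigma\,\mathrm{tr}(M-M_\sigma)$. Let $T=M^{-1/2}M_\sigma M^{-1/2}$ have eigenvalues $\theta_i$. The matrix $M-M_\sigma$ is diagonal, and both $M_\sigma^{-1}$ and $\sigma X$ have diagonal $\sigma e$. Therefore

$$\sigma\,\mathrm{tr}(M-M_\sigma)=\sum_i\frac{1-\theta_i}{\theta_i}=\langle I-P,I-T\rangle.$$

Let $r_+$ and $r_-$ be the Euclidean norms of the positive and negative parts of the vector $(\theta_i-1)_i$. Subtracting $\mathrm{tr}(I-T)$ gives

$$\sum_i\frac{(1-\theta_i)^2}{\theta_i}=\langle P,T-I\rangle\le r_++r_-.$$

The terms with $\theta_i>1$ sum to at least $r_+^2/(1+r_+)\ge r_+-1$. So the sum $B$ of the remaining terms satisfies $B\le1+r_-\le1+\sqrt B$, which gives $B<3$. The derivative is at most

$$\sum_{\theta_i<1}\frac{1-\theta_i}{\theta_i}=B+\sum_{\theta_i<1}(1-\theta_i)\le3+\sqrt{3n}\le3\sqrt n.$$

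∎

**Theorem 5.4**

*Let $n\ge9$ and $0<\epsilon\le\lambda_{max}$. With the initialization (16), the second version stops with error less than $\epsilon$ after at most*

$$2+12\sqrt n\,\ln\big(16n^{3/2}\lambda_{max}/\epsilon\big)=O(\sqrt n\,L)$$

*iterations.*

**Proof:**
The initial parameter is $\bar\sigma=n/\mathrm{tr}\,M(z^{(0)})$. With $a=\mathrm{tr}\,Q/n$,

$$\|\bar\sigma M(z^{(0)})-I\|=\frac{\|Q-aI\|}{3\sqrt n\,\lambda_{max}+a}\le\frac12.$$

Hence $\omega(z^{(0)},\bar\sigma)\le1/2$. The matrix $I/\bar\sigma$ minimizes $\bar\sigma\,\mathrm{tr}\,M-\ln\det M$ over all positive definite matrices. Comparing with it, and using $r-\ln(1+r)\le r^2$, gives $\psi(z^{(0)},\bar\sigma)\le1/4$.

Let $\sigma_k$ be the parameter used in step $k=0,1,\dots$, after any update of $v$. Then $\sigma_0>\bar\sigma$ and $\omega(z^{(0)},\sigma_0)=1$.

Suppose $\omega(z^{(k)},\sigma_k)=1$. By Lemma 5.2, both $\sigma_k$ and $\sigma_k'$ lie in the interval on which $\omega(z^{(k+1)},\cdot)\le1$. If $\omega(z^{(k+1)},\sigma_k')<1$, the update moves the parameter to the right endpoint of this interval. Otherwise $\eta=0$ and $\sigma_{k+1}=\sigma_k$. In both cases $\sigma_{k+1}\ge\sigma_k$, $\omega(z^{(k+1)},\sigma_{k+1})=1$, and $\omega\le1$ between the two parameters.

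Lemmas 5.2 and 5.3 now give

$$0\le\psi(z^{(k+1)},\sigma_k)\le\frac14-\frac{k+1}4+3\sqrt n\,\ln\frac{\sigma_k}{\bar\sigma}.$$

If step $k+1$ is executed, then $2n/\sigma_k'\ge\epsilon$, so $\sigma_k\le4n/\epsilon$. Hence $k\le12\sqrt n\,\ln(4\,\mathrm{tr}\,M(z^{(0)})/\epsilon)$. Since $\mathrm{tr}\,M(z^{(0)})\le4n^{3/2}\lambda_{max}$, the iteration bound follows. The final error is less than $\epsilon$ because $v\le v^*$. ∎

## 6 Conclusions

From the starting point of Kamath and Karmarkar, no combination of affine-scaling and centering directions improves their worst-case $O(nL)$ bound by more than a constant factor. A new initialization makes their second version an $O(\sqrt n\,L)$ algorithm. Their first version can remain slow even from the central path.

Theorem 4.2 does not cover primal-dual directions, higher-order corrections, or auxiliary paths, since these leave the plane (4). We also leave open the smallest worst-case number of plane steps from a well-centered start.
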